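# Dimension-Free Minimax Rates for Nonconvex Predictive Stochastic Programming under Hellinger Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage stochastic programs with a smooth, possibly nonconvex, first-stage cost, linear recourse and bounded subgradients. The scenario law depends on a $q$-dimensional covariate and is known only through $n$ independent observations. Suppose that the covariate density is bounded above and below near the observed value, that the conditional law is $s$-Hölder in the Hellinger sense, and that $q>2s$. We give an online method whose stationarity residual is of order $n^{-s/(2s+q)}$, with no logarithmic factor and no dependence on the dimension of the decision or of the scenario. This is the rate for estimating a single conditional mean, and no estimator improves on it. The method optimizes mostly on distant neighbors and learns, as it runs, how to correct them with a few close ones.

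For $s\le1$, we also prove that a one-pass first-order method given only the scenarios of the $k$ nearest neighbors, in random order, cannot beat $n^{-s/(4s+q)}$. If Hellinger smoothness is weakened to smoothness in total variation, or to smoothness of the mean subgradient, our method attains $n^{-s/(3s+q)}$ and $n^{-s/(4s+q)}$, respectively. These two rates are optimal among one-pass first-order methods.

## 1 Introduction

This paper concerns the amount of data needed to find a nearly stationary point of the predictive stochastic program (PSP)

$$\min_{x\in X}\ \zeta(x)\triangleq\mathbb E\big[F(x,\tilde\xi)+H(x,\tilde\xi)\,\big|\,\tilde\omega=\omega_0\big].\tag{1}$$

Here $X\subset\mathbb R^d$ is convex and compact. The first-stage cost $F(\cdot,\xi)$ has a Lipschitz gradient and may be nonconvex, as with economies of scale. The recourse function is

$$H(x,\xi)=\min\{\mathsf c^\top y:\ \mathsf Dy=\mathsf e(\xi)-\mathsf C(\xi)x,\ y\ge0\}.\tag{2}$$

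The conditional law $P_\omega$ of $\tilde\xi$ given $\tilde\omega=\omega\in\mathbb R^q$ is unknown. We observe $\omega_0$ and $n$ independent copies of $(\tilde\omega,\tilde\xi)$.

Bertsimas and Kallus [2] approximate such conditional expectations by local averages, with weights supplied by $k$ nearest neighbors (kNN) or another regression method. Diao and Sen [8] treat the nonconvex problem (1). Their NSD-MM algorithm joins kNN weights with Stochastic Decomposition [13] and majorization-minimization, and their guarantee is directional stationarity along a subsequence. They attribute the weakness of this conclusion to the unknown rate of the non-parametric estimate, and they leave rates and finite-sample behavior open. Cao et al. [4] derive convergence rates for a kernel-based stochastic approximation scheme in contextual optimization.

There are two standard routes to a rate for (1). Uniform convergence of the locally averaged problem brings in the dimension $d$, and sample average approximation can need a sample size proportional to $d$ even for convex costs (Feldman [9]). The stochastic subgradient method is dimension-free, but it uses about $\varepsilon^{-4}$ scenarios to reach residual $\varepsilon$ (Davis and Drusvyatskiy [6]; see [1, 15] for matching oracle lower bounds). Under $s$-Hölder smoothness, local averaging takes all these scenarios within distance $\varepsilon^{1/s}$ of $\omega_0$. This requires $n\asymp\varepsilon^{-4-q/s}$. Estimating one conditional mean requires only $n\asymp\varepsilon^{-2-q/s}$ (Stone [17]).

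We address three questions. (i) Must the costs of nonconvexity and of localization multiply? (ii) Can neighbors that are too distant to be averaged still be used? (iii) Which notion of smoothness decides the answer?

Our contributions are as follows. They assume bounded subgradients and enough covariate mass near $\omega_0$ (Assumptions A1–A2, and B1 or B3 below).

1. Under Hellinger smoothness of any order $s>0$, the costs add: $n\asymp\varepsilon^{-4}+\varepsilon^{-2-q/s}$ observations suffice in every dimension $d$, with an extra logarithmic factor only when $q=2s$. For $q>2s$, this is optimal among all estimators. Thus nonconvexity has no effect on the minimax rate in that range.
2. The kNN version of the method has a finite-sample bound that holds for every joint distribution.
3. For $s\le1$ and $q>2s$, three notions of smoothness give the three rates in Table 1. One-pass methods that use plain kNN sampling cannot beat the first row, even under the assumption of the last.

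| What is $s$-Hölder in $\omega$ | Residual attained | Optimal among |
|---|---|---|
| the mean subgradient | $n^{-s/(4s+q)}$ | one-pass methods |
| $P_\omega$, in total variation | $n^{-s/(3s+q)}$ | one-pass methods |
| $P_\omega$, in Hellinger distance | $n^{-s/(2s+q)}$ | all estimators |

Table 1: Dimension-free rates for $s\le1$ and $q>2s$. One-pass methods are specified in Definition 2.

The method arranges the neighbors in shells. It writes the law of the innermost shell as the law of the outermost shell plus differences between adjacent shells. A difference can be sampled by picking one of the two shells at random and attaching a sign. That sign has unit variance. At radius $h$, however, its conditional expectation *given the scenario* has second moment $O(h^{2s})$. If this function were known, $h^{2s}\varepsilon^{-4}$ scenarios from the two shells would suffice for the whole run.

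We do not need to estimate this function in norm. An approximation only has to act correctly on the subgradients at the iterates, on average over time. We show that learning such an approximation also costs $h^{2s}\varepsilon^{-4}$ scenarios. The shells hold about $nh^q$ observations, so we need $nh^q\gtrsim h^{2s}\varepsilon^{-4}$ for $\varepsilon^{1/s}\le h\le1$. The two endpoints of this range give the two terms of the bound.

Several ingredients come from earlier work. The telescoping sum is multilevel Monte Carlo (Giles [10]). Hu et al. [14] analyze its use in optimization when coupled samples of adjacent levels are available; observational data provide no such coupling. Correcting a model along the queries on which it errs, with a potential bounding the total correction, underlies private multiplicative weights [11] and multicalibration [12]. Sample weights are learned by discrimination in [3] and from gradient alignment in [16], while [7] adaptively mixes source and target gradients. Our descent inequality is that of [6] with a bias term. Our one-pass lower bound adapts the chains of [1, 5], and [15] uses a similar norm of positive parts to couple blocks. To our knowledge, the learned multilevel estimator and the last two rows of Table 1 are new.

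Section 2 presents the algorithm for general streams of weighted scenarios. Section 3 applies it to (1). Section 4 proves the lower bounds.

### 1.1 Technical Preliminaries and Notations

Vector norms are Euclidean. For a random variable $Y$, we write $\|Y\|_2=(\mathbb EY^2)^{1/2}$. For laws with densities $p$ and $p'$, set
$$\mathrm{TV}=\tfrac12\int|p-p'|,\qquad \mathrm{He}^2=\int(\sqrt p-\sqrt{p'})^2 .$$
Then $\mathrm{He}^2/2\le\mathrm{TV}\le\mathrm{He}$, and $\mathrm{He}^2$ is convex in each argument. Let $f=F+H$. We assume the following throughout, with $L,G,\Delta>0$.

**A1** $X$ is convex and compact, $\zeta$ is finite on $X$, and a point $x^1\in X$ with $\zeta(x^1)-\min_X\zeta\le\Delta$ is given.

**A2** We can evaluate a measurable map $g$ such that, for all $x,y\in X$ and all $\xi$,
$$\|g(x,\xi)\|\le G,\qquad f(y,\xi)\ge f(x,\xi)+g(x,\xi)^\top(y-x)-\tfrac L2\|y-x\|^2 .$$

For (1), one takes $g=\nabla_xF-\mathsf C(\xi)^\top\pi$, where $\pi$ solves the dual of (2). Then A2 holds if $\nabla_xF$ is bounded and $L$-Lipschitz, recourse is relatively complete, and $\mathsf C(\xi)$ and the dual feasible set are bounded. Each evaluation of $g$ costs one linear program. We write $\bar g_\omega(x)=\int g(x,\xi)\,P_\omega(d\xi)$ and $\bar g=\bar g_{\omega_0}$.

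**Definition 1.** For $x\in X$, let $\hat x$ be the minimizer of $\zeta(y)+L\|y-x\|^2$ over $y\in X$, and let $\Phi(x)$ be the minimum value. The *stationarity residual* is $R(x)=2L\|x-\hat x\|$.

This is the norm of the gradient of the Moreau envelope, as in [6]. It vanishes exactly at the directionally stationary points of (1). Optimality of $\hat x$ gives

$$\zeta'(\hat x;y-\hat x)\ge-R(x)\,\|y-\hat x\|\qquad\forall\,y\in X.\tag{3}$$

**Definition 2.** A *one-pass (first-order) method* sees all covariates and opens the scenarios in any order, each at most once. Before opening a scenario $\xi$, it lists points of $X$. It then receives $f(x,\xi)$ and $g(x,\xi)$ at those points. The lengths of the lists are bounded by a number that may depend on $n$ but not on $d$. The method is defined for every $d$ and may be randomized, and its memory and computation are unrestricted.

## 2 Multilevel Reweighting for SP

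Suppose that we have independent streams $j=0,\dots,J$. Stream $j$ produces i.i.d. copies of a pair $(W_j,\xi_j)$, where the real weight satisfies $|W_j|\le w$ for a known $w\ge1$. Let $\mu_j$ be the law of $\xi_j$, and define

$$\varphi_j(\xi)=\mathbb E[W_j\mid\xi_j=\xi],\qquad b_j=\|\varphi_j\|_{L^2(\mu_j)},$$

$$\beta=\sup_{x\in X}\Big\|\sum_{j=0}^J\mathbb E[W_j\,g(x,\xi_j)]-\bar g(x)\Big\| .$$

Stream $J$ is plentiful, and the other streams correct its bias. The algorithm is not given $\varphi_j$, $b_j$ or $\beta$.

### 2.1 Algorithm Design

Let $B$ and $k$ be powers of two with $B\le k\le B^2$ and $2^Jk=B^2$. Set

$$T=B^2,\qquad N_j=2^jk,\qquad p_j=\frac{N_j}{T},\qquad \alpha=\frac{\sqrt{\Delta/L}}{GB},\qquad\Lambda=\frac{\sqrt{L\Delta}}{G}.$$

For $j<J$, let $c_j=\min\{j+1,J-j\}^2$, so that $\sum_{j<J}1/c_j<4$.

**Algorithm 1 (Multilevel Reweighting, MLR)**

*Initialization.* For each $j<J$, set $\hat\varphi_j\equiv0$ and divide $\{1,\dots,T\}$ into $N_j/B$ consecutive blocks of equal length.

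*For $t=1,\dots,T$:*

1. *Base direction.* Draw $(W,\xi)$ from stream $J$ and set $\hat g^t=Wg(x^t,\xi)$.
2. *Corrections.* For each $j<J$, independently with probability $p_j$, draw a scenario $\xi$ from stream $j$ and add $p_j^{-1}\hat\varphi_j(\xi)\,g(x^t,\xi)$ to $\hat g^t$.
3. *Decision update.* Let $x^{t+1}$ be the projection of $x^t-\alpha\hat g^t$ onto $X$.
4. *Weight update.* For each $j<J$ whose block ends at $t$, choose $\tau$ uniformly in that block. Draw $B$ pairs $(W^i,\xi^i)$ from stream $j$ and set
$$u=\frac1B\sum_{i=1}^B\big(W^i-\hat\varphi_j(\xi^i)\big)g(x^\tau,\xi^i),\qquad
\hat\varphi_j(\cdot)\leftarrow\operatorname{clip}_{[-w,w]}\Big(\hat\varphi_j(\cdot)+\frac{u^\top g(x^\tau,\cdot)}{c_j^2G^2}\Big).$$

*Output.* Return $\bar x$ chosen uniformly from $x^1,\dots,x^T$.

*Safeguard.* If Step 2 would draw more than $2N_j$ times in total from some stream $j$, stop and return $\bar x=x^1$.

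**Remark 1.** MLR draws at most $3N_j$ pairs from stream $j<J$, and at most $T$ pairs from stream $J$.

**Remark 2.** The function $\hat\varphi_j$ is stored as the list of its at most $N_j/B$ updates $(u,x^\tau)$, and it is evaluated by replaying them. Each scenario is therefore evaluated at no more than $B+1$ points, all known before it is opened. So MLR is a one-pass method. It stores $O(B)$ vectors and solves $O(B^3)$ second-stage programs.

### 2.2 Convergence Analysis

Propositions 1 and 2 concern the run without the safeguard. Let $\hat\varphi_{j,t}$ be the weight function used in Step 2 of iteration $t$. The bias that it causes is
$$e_{j,t}=\int(\hat\varphi_{j,t}-\varphi_j)(\xi)\,g(x^t,\xi)\,\mu_j(d\xi).$$
We first show that this bias is small on average, although $\hat\varphi_{j,t}$ need not approach $\varphi_j$.

**Proposition 1.** *Suppose A1–A2 hold. For each $j<J$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|e_{j,t}\|^2\le G^2\Big(\frac{c_j^2b_j^2B}{N_j}+\frac{4w^2}{c_j^2B}\Big),\tag{4}$$
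*and, for every $t$,*
$$\mathbb E\|\hat\varphi_{j,t}\|^2_{L^2(\mu_j)}\le4b_j^2+\frac{8w^2p_j}{c_j^4}.\tag{5}$$

*Proof.* Put $\eta=(c_jG)^{-2}$. Consider one block. Let $\delta=\hat\varphi_j-\varphi_j$ during the block, and let $\delta^+$ be the same difference after the update. Norms of functions are taken in $L^2(\mu_j)$.

Since $|\varphi_j|\le w$, clipping does not increase the pointwise distance to $\varphi_j$. Hence
$$\|\delta^+\|^2\le\|\delta\|^2+2\eta\,u^\top e_{j,\tau}+\eta^2G^2\|u\|^2 .$$
Condition on $\tau$ and on everything that precedes the batch. The batch is fresh, and each summand of $u$ has norm at most $2wG$. Thus
$$\mathbb Eu=-e_{j,\tau},\qquad \mathbb E\|u\|^2\le\|e_{j,\tau}\|^2+\frac{4w^2G^2}{B}.$$
Using $\eta G^2\le1$ and taking full expectations, we obtain
$$\mathbb E\|\delta^+\|^2\le\mathbb E\|\delta\|^2-\eta\,\mathbb E\|e_{j,\tau}\|^2+\frac{4w^2}{c_j^4B}.\tag{6}$$

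The index $\tau$ is chosen independently after the iterates of the block have been generated. So $\mathbb E\|e_{j,\tau}\|^2$ is the average of $\mathbb E\|e_{j,t}\|^2$ over the block. Initially $\|\delta\|=b_j$. Summing (6) over the $N_j/B$ blocks gives (4).

Partial sums of (6) give $\mathbb E\|\delta\|^2\le b_j^2+4w^2p_j/c_j^4$ in every block. Then (5) follows from $\|\hat\varphi_j\|^2\le2b_j^2+2\|\delta\|^2$. ∎

Let $\mathcal F_t$ be the history before iteration $t$, and put $e_t=\mathbb E[\hat g^t\mid\mathcal F_t]-\bar g(x^t)$.

**Proposition 2.** *Suppose A1–A2 hold. Then $R\le2G$ on $X$, and*
$$\frac1T\sum_{t=1}^T\mathbb ER(x^t)^2\le\frac{4\Delta}{\alpha T}+\frac4T\sum_{t=1}^T\big(\mathbb E\|e_t\|^2+L\alpha\,\mathbb E\|\hat g^t\|^2\big).\tag{7}$$

*Proof.* By A2, the function $\zeta+L\|\cdot-x\|^2$ is $L$-strongly convex. Therefore $\zeta(x)-\zeta(\hat x)\ge\frac{3L}2\|x-\hat x\|^2$. Integrating A2 with $y=\hat x$ gives
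$$\bar g(x)^\top(x-\hat x)\ge\zeta(x)-\zeta(\hat x)-\tfrac L2\|x-\hat x\|^2\ge L\|x-\hat x\|^2.\tag{8}$$
In particular $\|x-\hat x\|\le G/L$, so $R\le2G$.

Projection is nonexpansive, so $\Phi(x^{t+1})\le\zeta(\hat x^t)+L\|x^t-\alpha\hat g^t-\hat x^t\|^2$. Expanding the square and using (8),
$$\mathbb E[\Phi(x^{t+1})\mid\mathcal F_t]\le\Phi(x^t)-\tfrac\alpha2R(x^t)^2+\alpha R(x^t)\|e_t\|+L\alpha^2\,\mathbb E[\|\hat g^t\|^2\mid\mathcal F_t].$$
Now use $R\|e_t\|\le R^2/4+\|e_t\|^2$ and sum over $t$. Since $\Phi(x^1)\le\zeta(x^1)$ and $\Phi\ge\min_X\zeta$, this yields (7). ∎

**Theorem 1.** *Suppose A1–A2 hold. There is an absolute constant $C$ such that the output of Algorithm 1 satisfies*
$$\|R(\bar x)\|_2\le C\sqrt{1+\Lambda}\,\Big(\beta+\frac{wG}{\sqrt B}+G\sum_{j<J}c_jb_j\sqrt{\frac B{N_j}}\Big).$$

*Proof.* First ignore the safeguard. Let
$$S=\sum_{j<J}c_jb_j\sqrt{B/N_j},\qquad \mathcal E^2=\frac1T\sum_t\mathbb E\|e_t\|^2 .$$
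Since $\mathbb E[W_jg(x,\xi_j)]=\int\varphi_j\,g(x,\cdot)\,d\mu_j$, we have $\|e_t\|\le\beta+\sum_{j<J}\|e_{j,t}\|$. Minkowski's inequality and (4) give
$$\mathcal E\le\beta+GS+8wG/\sqrt B .$$

Given $\mathcal F_t$, the summands of $\hat g^t$ are independent. Bound the variance of each by its second moment. Then use (5) and $\sum_{j<J}b_j^2/p_j\le BS^2$:
$$\begin{aligned}\mathbb E\|\hat g^t\|^2&\le2G^2+2\,\mathbb E\|e_t\|^2+w^2G^2+G^2\sum_{j<J}\frac{\mathbb E\|\hat\varphi_{j,t}\|^2_{L^2(\mu_j)}}{p_j}\\&\le2\,\mathbb E\|e_t\|^2+G^2(35w^2+4BS^2).\end{aligned}$$

We have $\Delta/(\alpha T)=\Lambda G^2/B$ and $L\alpha=\Lambda/B$. The right side of (7) is therefore at most
$$\frac{4\Lambda G^2}B+4\mathcal E^2+\frac{4\Lambda}B\big(2\mathcal E^2+35w^2G^2+4BG^2S^2\big).$$
This is at most a constant times $(1+\Lambda)(\beta^2+w^2G^2/B+G^2S^2)$.

Finally, the number of draws from stream $j$ in Step 2 is binomial with mean $N_j$. By Chebyshev's inequality, the safeguard acts with probability at most $\sum_j1/N_j\le2/B$. As $R\le2G$, it adds at most $8G^2/B$ to $\mathbb ER(\bar x)^2$. ∎

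## 3 Nonconvex Predictive Stochastic Programming

We now build the streams from the data. Without loss of generality, $\omega_0=0$.

### 3.1 MLR-kNN

Assume $n\ge12T$. Order the observations by $\|\omega_i\|$, breaking ties with independent uniform labels. Let $r_i$ be the $i$-th smallest distance.

The first $5N_0$ observations form shell $0$, and the next one is set aside as a separator. The following $5N_1$ observations form shell $1$, then comes another separator, and so on up to shell $J$. The separator after shell $j$ has rank at most $12N_j$. Shuffle each shell, and define the streams as follows.

- Stream $j<J$ tosses a fair coin. It returns either $(2,\xi)$ with the next unused scenario of shell $j$, or $(-2,\xi)$ with the next unused scenario of shell $j+1$.
- Stream $J$ returns $(1,\xi)$ with the next unused scenario of shell $J$.

By Remark 1, no shell runs out. We call Algorithm 1 with these streams MLR-kNN.

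**Theorem 2.** *Suppose A1–A2 hold. Let $\mathfrak b$ and $\mathfrak h$ be nondecreasing functions such that, for all $\omega$,*
$$\sup_{x\in X}\|\bar g_\omega(x)-\bar g(x)\|\le\mathfrak b(\|\omega\|),\qquad\mathrm{He}(P_\omega,P_0)\le\mathfrak h(\|\omega\|).$$
*For every joint distribution and every $n\ge12T$, MLR-kNN satisfies, with an absolute constant $C$,*
$$\|R(\bar x)\|_2\le C\sqrt{1+\Lambda}\Big(\frac G{\sqrt B}+\|\mathfrak b(r_{12k})\|_2+G\sum_{j<J}c_j\sqrt{\frac B{N_j}}\;\|\mathfrak h(r_{24N_j})\|_2\Big).$$

*Proof.* Condition on the distances and labels of the separators. The shuffled shells are then independent i.i.d. samples. Each is drawn from the data distribution restricted to lie between the corresponding separators (before the first separator, for shell $0$). So Theorem 1 applies conditionally, with $w=2$.

Let $Q_j$ denote the scenario law of shell $j$, and also its density with respect to a common dominating measure. It is a mixture of laws $P_\omega$ with $\|\omega\|\le r_{12N_j}$. The stream means telescope:
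$$\sum_{j=0}^J\mathbb E[W_jg(x,\xi_j)]=\sum_{j<J}\int g(x,\cdot)\,d(Q_j-Q_{j+1})+\int g(x,\cdot)\,dQ_J=\int g(x,\cdot)\,dQ_0 .$$
Hence $\beta\le\mathfrak b(r_{12k})$.

For $j<J$, we have $\mu_j=(Q_j+Q_{j+1})/2$ and $\varphi_j=2(Q_j-Q_{j+1})/(Q_j+Q_{j+1})$. Consequently,
$$b_j^2=2\int\frac{(Q_j-Q_{j+1})^2}{Q_j+Q_{j+1}}\le4\,\mathrm{He}^2(Q_j,Q_{j+1})\le16\,\mathfrak h(r_{24N_j})^2 .$$
The last step uses the triangle inequality and the convexity of $\mathrm{He}^2$. Insert these bounds into Theorem 1, and remove the conditioning by Minkowski's inequality. ∎

When $B=k$, the first two terms are the usual standard deviation and bias of a $k$-neighbor average. The method uses about $k^2$ neighbors, but the discrepancy of shell $j$ is discounted by the factor $c_j2^{-j/2}$.

To obtain rates, let $0<s\le1$ and $0\le a\le s$, and assume the following with constants $c_0,K>0$.

**B1** $\mathbb P(\|\tilde\omega\|\le r)\ge c_0r^q$ for $0<r\le1$.

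**B2** For all $\omega$, we have $\sup_x\|\bar g_\omega(x)-\bar g(x)\|\le KG\|\omega\|^s$ and $\mathrm{He}(P_\omega,P_0)\le K\|\omega\|^a$.

Note that $\|\bar g_\omega(x)-\bar g(x)\|\le2G\,\mathrm{TV}(P_\omega,P_0)$. So the three rows of Table 1 imply B2 with $a=0$, $a=s/2$ and $a=s$, respectively.

For an example with $a=s=1$, let $\tilde\xi=\Psi(m(\tilde\omega)+Z)$. Here $Z$ is an independent standard Gaussian vector of any dimension, $m$ is Lipschitz, and $\Psi$ is any measurable map, such as clipping to a box. Then $\mathrm{He}(P_\omega,P_0)\le\|m(\omega)-m(0)\|/2$.

Define
$$\varepsilon_n(s,a)=\begin{cases}n^{-s/(4s+q-2a)},&q>2a,\\ n^{-1/4}\log^3n,&q=2a,\\ n^{-1/4},&q<2a.\end{cases}$$

**Theorem 3.** *Suppose A1–A2 and B1–B2 hold. There is a constant $C$, depending only on $s,a,q,c_0,K$, such that for $n\ge C$ and suitable $B$ and $k$, MLR-kNN satisfies*
$$\|R(\bar x)\|_2\le CG\sqrt{1+\Lambda}\;\varepsilon_n(s,a).$$

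*Proof.* By B1, $\min\{1,r_i\}$ is stochastically dominated by $(U_{(i)}/c_0)^{1/q}$, where $U_{(i)}$ is the $i$-th smallest of $n$ independent uniform variables on $[0,1]$. Also $\mathbb EU_{(i)}^p\le C_p(i/n)^p$ for every $p\ge0$.

Both quantities in B2 are bounded. After enlarging $K$, we may therefore replace $\|\omega\|$ by $\min\{1,\|\omega\|\}$ there. Theorem 2 then bounds $\|R(\bar x)\|_2/(G\sqrt{1+\Lambda})$ by a constant times
$$B^{-1/2}+\Big(\frac kn\Big)^{s/q}+\sum_{j<J}c_j\sqrt{\frac B{N_j}}\Big(\frac{N_j}n\Big)^{a/q}.\tag{9}$$

**Case 1: $q>2a$.** Put $\varepsilon=\varepsilon_n(s,a)$. Choose $B\asymp\varepsilon^{-2}$, and choose $k\asymp B^{2-a/s}$ in $[B,B^2]$. Then $k/n\asymp\varepsilon^{q/s}$ and $T=o(n)$. The first two terms of (9) are $O(\varepsilon)$. Since $c_j\le(j+1)^2$ and $a/q<1/2$, the sum is at most a constant times
$$\sqrt{B/k}\,(k/n)^{a/q}\asymp\varepsilon^{1-a/s}\,\varepsilon^{a/s}=\varepsilon .$$

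**Case 2: $q\le2a$.** Choose $k=B\asymp\sqrt n$ with $12T\le n$. Since $s/q\ge1/2$, the first two terms are $O(n^{-1/4})$. The sum is at most a constant times
$$n^{-1/4}\sum_{j<J}(J-j)^2\,2^{-(J-j)(a/q-1/2)} .$$
The last sum is $O(1)$ if $q<2a$, and $O(\log^3n)$ if $q=2a$. ∎

### 3.2 Higher-Order Smoothness

Local polynomial weights (see [18]) extend the Hellinger result to every $s>0$.

**B3** On the unit ball, $\tilde\omega$ has a density between $c_0$ and $1/c_0$. The laws $P_\omega$ have jointly measurable densities $\psi_\omega^2$ with respect to a $\sigma$-finite measure $\nu$. There is a polynomial $A(\omega)$ of degree at most $m$, with coefficients in $L^2(\nu)$, such that
$$\|\psi_\omega-A(\omega)\|_{L^2(\nu)}\le K\|\omega\|^s\qquad\text{for }\|\omega\|\le1 .$$

The last condition holds when $\omega\mapsto\psi_\omega\in L^2(\nu)$ is Hölder of order $s$, with $A$ its Taylor polynomial at $0$.

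**Theorem 4.** *Suppose A1–A2 and B3 hold, with $s>0$. There is a constant $C$, depending only on $s,m,q,c_0,K$, such that for $n\ge C$, Algorithm 1 with the streams constructed below satisfies*
$$\|R(\bar x)\|_2\le CG\sqrt{1+\Lambda}\;\varepsilon_n(s,s).$$
*In particular, the rate is $n^{-s/(2s+q)}$ when $q>2s$.*

*Proof.* The symbol $\lesssim$ hides constants that depend only on $s,m,q,c_0,K$.

**Step 1: Shells.** Let $h_j=(K_1N_j/n)^{1/q}$. Set $\Omega_0=\{\|\omega\|\le h_0\}$ and $\Omega_j=\{h_{j-1}<\|\omega\|\le h_j\}$. Choose the constant $K_1$ so that $\mathbb P(\tilde\omega\in\Omega_j)\ge12N_j/n$ whenever $h_j\le1$. Take $k=B$ as in Theorem 3 with $a=s$, with constants such that $h_J\le1$.

If some $\Omega_j$ contains fewer than $6N_j$ observations, return $x^1$. By Chebyshev's inequality this has probability $O(1/B)$, so it adds $O(G^2/B)$ to the mean squared residual. We may thus analyze the method on an infinite data sequence. There, the successive observations in the different shells form independent i.i.d. sequences. Write $\mathbb E_j$ for expectation over $\omega$ conditioned on $\Omega_j$.

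**Step 2: Streams.** Let $U(z)$ be the vector of monomials of degree at most $2m$. Define
$$\Gamma_j=\mathbb E_j[U(\omega/h_j)U(\omega/h_j)^\top],\qquad V_j(\omega)=U(0)^\top\Gamma_j^{-1}U(\omega/h_j).$$
The set $\Omega_j/h_j$ is either the unit ball or one fixed annulus. Hence $\Gamma_j\succeq\lambda_0I$, where $\lambda_0>0$ depends only on $m,q,c_0$. Every polynomial $p$ of degree at most $2m$ satisfies $\mathbb E_j[V_jp]=p(0)$.

Estimate $\Gamma_j$ by its empirical average over the first $N_j$ observations of shell $j$. Project this estimate onto $\{\Gamma\succeq\lambda_0I\}$ in Frobenius norm, and let $\hat V_j$ be the resulting weight. Then $|V_j|,|\hat V_j|\lesssim1$ on $\Omega_j$. Since projection is nonexpansive, $\gamma_j=\sup_{\Omega_j}|\hat V_j-V_j|$ satisfies $\|\gamma_j\|_2\lesssim N_j^{-1/2}$.

Condition on these estimates. Form the streams of Section 3.1 from the remaining observations, multiplying the weight of each observation $(\omega,\xi)$ of shell $j$ by $\hat V_j(\omega)$. Then $w\lesssim1$.

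**Step 3: Bounds on $\beta$ and $b_j$.** Let $\rho_\omega=\psi_\omega-A(\omega)$. Define the following functions of $\xi$:
$$Q_j=\mathbb E_j[\psi_\omega^2],\qquad\tilde Q_j=\mathbb E_j[\hat V_j\psi_\omega^2],\qquad\sigma_j=(\mathbb E_j[\rho_\omega^2])^{1/2}.$$
By B3, $\int\sigma_j^2\,d\nu\le K^2h_j^{2s}$. We have
$$\psi_\omega^2=A(\omega)^2+2\psi_\omega\rho_\omega-\rho_\omega^2,\qquad \mathbb E_j[V_jA^2]=A(0)^2=\psi_0^2 .$$
The Cauchy–Schwarz inequality therefore gives, $\nu$-almost everywhere,
$$|\tilde Q_j-\psi_0^2|\lesssim\gamma_jQ_j+\sigma_j\sqrt{Q_j}+\sigma_j^2.\tag{10}$$

The stream means telescope to $\int g(x,\cdot)\,\tilde Q_0\,d\nu$. Integrating (10) with $j=0$ yields $\beta\lesssim G(\gamma_0+h_0^s)$.

For $j<J$, the law $\mu_j$ has density $(Q_j+Q_{j+1})/2$, and $\varphi_j$ times this density equals $\tilde Q_j-\tilde Q_{j+1}$. Apply (10) to $j$ and $j+1$. Use Cauchy–Schwarz for its first two terms and $|\varphi_j|\le w$ for the third:
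$$b_j^2=\int\varphi_j(\tilde Q_j-\tilde Q_{j+1})\,d\nu\lesssim b_j(\gamma_j+\gamma_{j+1}+h_{j+1}^s)+h_{j+1}^{2s}.$$
Thus $b_j\lesssim\gamma_j+\gamma_{j+1}+h_{j+1}^s$.

Apply Theorem 1 and remove the conditioning by Minkowski's inequality. Apart from the factor $G\sqrt{1+\Lambda}$, the terms in $\gamma_j$ contribute $\lesssim B^{-1/2}+\sum_jc_j\sqrt B/N_j\lesssim B^{-1/2}$. The other terms are those of (9) with $a=s$, and the bound on (9) did not use $s\le1$. ∎

## 4 Lower Bounds

In this section, $\tilde\omega$ is uniform on $[-1,1]^q$ and $\omega_0=0$. So B1 and the density condition in B3 hold.

### 4.1 All Estimators

The following result is the classical two-point bound [17, 18], restated for the residual.

**Theorem 5.** *Let $s>0$. For every estimator $\bar x$ based on $n$ fully observed pairs, there is an instance of (1) on which $\mathbb ER(\bar x)\ge c\,n^{-s/(2s+q)}$, where $c>0$ depends only on $s$ and $q$. The instance satisfies A1–A2 and B3 with $L=G=\Delta=K=1$ and $m=\lceil s\rceil-1$. If $s\le1$, it also satisfies B2 with $a=s$.*

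*Proof.* Let $X=[-1,1]$, $\xi\in\{-1,1\}$, $F(x,\xi)=\xi x$ and $H=0$. Fix a smooth function $\chi:\mathbb R^q\to[-1,1]$ supported in the unit ball, with $\chi(0)=1$ and $\int\chi=0$. For $h\le1$ and $\lambda=c_1h^s$, where $c_1\le1/2$, consider the two models
$$\mathbb E[\tilde\xi\mid\tilde\omega=\omega]=\pm\lambda\chi(\omega/h).\tag{11}$$

The square-root densities vary by $O(\lambda)$, and their derivatives of order $i\ge1$ are $O(\lambda h^{-i})$. Their Taylor remainder of degree $m$ at $0$ is therefore $O(\lambda(\|\omega\|/h)^{m+1})$ for $\|\omega\|\le h$, and $O(\lambda(\|\omega\|/h)^m)$ otherwise. Both bounds are $O(c_1\|\omega\|^s)$. So the assumptions hold when $c_1$ is small.

In the first model, $R(x)=\lambda$ for $x\ge0$. In the second, $R(x)=\lambda$ for $x\le0$. The Kullback–Leibler divergence between the two laws of the data is $O(nh^q\lambda^2)$. Take $h=n^{-1/(2s+q)}$ and $c_1$ small. By Pinsker's inequality, the two laws are then within $1/2$ in total variation. In one of the models, $R(\bar x)=\lambda$ with probability at least $1/4$. ∎

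Theorems 4 and 5 show that the dimension-free minimax rate under A1–A2 and B3 is $n^{-s/(2s+q)}$ whenever $q>2s$.

### 4.2 One-Pass Methods

Let $0<\varepsilon\le1/2$ and $\varepsilon\le\kappa\le1$. Put $\ell=\lceil\varepsilon^{-2}\rceil$ and $M=\lceil\kappa^2/\varepsilon^2\rceil$. Let $\theta:\mathbb R^q\to[0,1]$ be continuous with $\theta(0)=1$. Scenarios take values in $\{0,1,\dots,M\}$, and $P_\omega$ gives mass $\kappa\theta(\omega)/M$ to each nonzero value.

**Proposition 3.** *Fix a one-pass method. Suppose that the expected number of nonzero scenarios available to it is at most $\kappa^2/(32\varepsilon^4)$. Then there is an instance of (1), with these scenario laws, on which $\mathbb ER(\bar x)\ge\varepsilon/32$. The instance satisfies A1–A2 with $L$, $G$ and $\Delta$ equal to an absolute constant, and*
$$\sup_x\|\bar g_\omega(x)-\bar g_{\omega'}(x)\|\le2\varepsilon\,|\theta(\omega)-\theta(\omega')|.\tag{12}$$

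*Proof.* **Step 1: The instance.** Let $X_0=\{x\in\mathbb R^d:x\ge0,\ \|x\|\le\varrho\}$ with $\varrho=6\sqrt\ell$. Choose $\ell(M+1)$ distinct coordinates uniformly at random, and name them $v_t$ and $z_{t,i}$, for $1\le t\le\ell$ and $1\le i\le M$.

Fix two smooth, nonnegative, nondecreasing functions $\sigma$ and $\vartheta$ with bounded first and second derivatives. We require $\sigma=0$ on $(-\infty,1/4]$ and $\sigma=1$ on $[1/2,\infty)$. We also require that $\vartheta'\ge2$ on $[0,1]$ and that $\vartheta$ is constant on $[2,\infty)$. Set
$$y_0=1,\qquad y_t=\frac1M\sum_{i=1}^M\sigma(\sqrt Mz_{t,i}),\qquad F_0(x)=-\sum_{t=1}^\ell\sigma(y_{t-1})\,\vartheta(v_t).$$
Each $y_t$ has gradient and Hessian of norm $O(1)$. The summands of $F_0$ involve disjoint sets of variables. So $\nabla F_0$ is $O(1)$-Lipschitz and has norm $O(\sqrt\ell)$.

Let $\mathcal U$ be a finite set of nonnegative vectors in the unit ball of $\mathbb R^\ell$. Take it to contain a $1/2$-net of the nonnegative unit vectors, and to be closed under setting coordinates to zero. Define
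$$r^i_t=v_t-\tfrac12-\sqrt Mz_{t,i},\qquad H_i(x)=\max_{u\in\mathcal U}u^\top r^i=\max_{u\in\mathcal U}u^\top r^i_+\ \ge\ \tfrac12\|r^i_+\| ,$$
where $r^i_+$ is the positive part of $r^i$.

Select a maximizer $u^i$ by a fixed rule that depends only on $r^i_+$, with $u^i$ vanishing outside the support of $r^i_+$. The corresponding subgradient of $H_i$ is $u^i$ in the coordinates $v$, and $-\sqrt Mu^i$ in the coordinates $z_{\cdot,i}$. Its norm is at most $\sqrt{1+M}$. The average of these subgradients over $i$ has norm at most $\sqrt2$.

The instance is $X=\varepsilon X_0$, $x^1=0$, and
$$F(x,\xi)=\varepsilon^2F_0(x/\varepsilon),\qquad H(x,0)=0,\qquad H(x,i)=\frac{\varepsilon^2}\kappa H_i(x/\varepsilon).$$
For each scenario, $H$ is a nonnegative maximum of $|\mathcal U|$ affine functions, so it has the form (2). The bounds above give (12), and they give A1–A2 with an absolute constant, which we take to be at least $1$. Moreover, $R(x)=\varepsilon R_0(x/\varepsilon)$, where $R_0$ is the residual of $\zeta_0=F_0+M^{-1}\sum_iH_i$ on $X_0$.

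**Step 2: If $x\in X_0$ has $v_\ell\le1/2$, then $R_0(x)\ge1/16$.** If the proximal point $\hat x$ has $v_\ell\ge1$, then $R_0(x)\ge1$. Otherwise, evaluate all coordinates at $\hat x$, and let $t$ be the first index with $v_t<1$. We find a direction $D\ge0$ with $\|D\|\le1$ and $\zeta_0'(\hat x;D)\le-1/4$.

If $y_{t-1}\ge1/2$, let $D$ be the unit vector of the coordinate $v_t$. Along it, $F_0$ decreases at rate at least $2$, and each $H_i$ increases at rate at most $1$.

If $y_{t-1}<1/2$, then $t\ge2$ and $v_{t-1}\ge1$. More than half of the indices $i$ have $\sqrt Mz_{t-1,i}<1/2$, and hence $r^i_+\ne0$. For these $i$, let $D$ equal $r^i_+/(\sqrt M\|r^i_+\|)$ in the coordinates $z_{\cdot,i}$. Let $D$ vanish elsewhere. Along $D$, each of these vectors $r^i_+$ shrinks radially at unit speed, so $H_i$ decreases at rate at least $1/2$. The other $H_i$ are unchanged, and $F_0$ is nonincreasing in $z$.

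If $\|\hat x\|<\varrho$, then $D$ is a feasible direction and (3) proves the claim. Suppose instead that $\|\hat x\|=\varrho$. Let $x^{\rm cap}$ equal $2$ in the $v$ coordinates, $2/\sqrt M$ in the $z$ coordinates, and $0$ elsewhere. Put $Z=(\hat x-x^{\rm cap})_+$. Then
$$\|Z\|\ge\varrho-\sqrt{8\ell}\ge\varrho/2,\qquad \hat x^\top Z\ge\|Z\|^2 .$$

A small move along $-Z$ leaves $F_0$ unchanged. It changes $r^i_{t'}$ at rate $-(v_{t'}-2)_++(\sqrt Mz_{t',i}-2)_+$, which is nonpositive whenever $r^i_{t'}\ge0$. Hence $\zeta_0'(\hat x;-Z)\le0$.

Now let $D'=D-3Z/\|Z\|$. It satisfies $\hat x^\top D'<0$, and it is negative only in coordinates where $\hat x$ is positive. So it is a feasible direction, and its norm is at most $4$. Sublinearity of the directional derivative gives $\zeta_0'(\hat x;D')\le-1/4$. The claim follows from (3).

**Step 3: The method does not find $v_\ell$.** We measure queries in the scale of $X_0$, and we disclose the positions of the named coordinates gradually. In state $(t,I)$, where $|I|\le M/4$, the disclosed coordinates are $v_1,\dots,v_t$, all $z_{t',i}$ with $t'<t$, and the $z_{t,i}$ with $i\in I$. The initial state is $(1,\emptyset)$.

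When a scenario $i\ne0$ is opened, disclose $z_{t,i}$ and add $i$ to $I$. If this makes $|I|>M/4$, disclose the rest of $z_{t,\cdot}$ and $v_{t+1}$, and pass to $(t+1,\emptyset)$. Stop if $t$ reaches $\ell$.

Call a point *safe* if all named coordinates that are undisclosed when it is listed are at most $1/(4\sqrt M)$. At a safe point, $y_{t'}\le1/4$ for $t'\ge t$, and $r^i_{t'}<0$ for $t'>t$. So the summands of $F_0$ after the $t$-th vanish together with their gradients. The reply at a safe point therefore involves only the disclosed coordinates and, for a scenario $i\ne0$, the coordinate $z_{t,i}$.

Consider the simulated run in which each reply is computed with all other named coordinates set to zero. It agrees with the true run as long as all listed points are safe. In the simulated run, the undisclosed positions remain uniformly distributed given the past. A point of $X_0$ has at most $16M\varrho^2$ coordinates above $1/(4\sqrt M)$, and the number of listed points is bounded independently of $d$. So for large $d$, a union bound shows that all listed points and the output are safe with probability at least $3/4$.

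Disclosing $v_\ell$ takes more than $(\ell-1)M/4\ge\kappa^2/(8\varepsilon^4)$ nonzero scenarios. By Markov's inequality, that many are available with probability at most $1/4$. Thus, with probability at least $1/2$, the output has $v_\ell\le1/4$, and Step 2 gives $R(\bar x)\ge\varepsilon/16$. Averaging shows that some fixed placement of the named coordinates has $\mathbb ER(\bar x)\ge\varepsilon/32$. ∎

**Theorem 6.** *Let $0<s\le1$ and let $n$ be large. Each instance below satisfies A1–A2 and B1–B2, with $L,G,\Delta,K$ bounded by an absolute constant. Its dimension $d$ may depend on $n$ and on the method. The constant $c>0$ depends only on $s,a,q$.*

*(a) Let $0\le a\le s/2$. Every one-pass method has an instance with $\mathbb ER(\bar x)\ge c\,n^{-s/(4s+q-2a)}$. When $a=s/2$, the map $\omega\mapsto P_\omega$ of this instance is $s$-Hölder in total variation.*

*(b) Every one-pass method has an instance, with $\tilde\xi$ independent of $\tilde\omega$, on which $\mathbb ER(\bar x)\ge c\,n^{-1/4}$.*

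*(c) Let $1\le k\le n$. Every one-pass method that receives only the scenarios of the $k$ nearest neighbors, in random order and without their covariates, has an instance with $a=s$ on which $\mathbb ER(\bar x)\ge c\,n^{-s/(4s+q)}$.*

*Proof.* (a) Apply Proposition 3 with
$$\varepsilon=(32n)^{-s/(4s+q-2a)},\qquad h=\varepsilon^{1/s},\qquad\kappa=h^{2a},\qquad\theta(\omega)=(1-\|\omega\|/h)_+ .$$
Since $2a\le s$, we have $\kappa\ge\varepsilon$. The expected number of nonzero scenarios is at most $n\kappa h^q=\kappa^2/(32\varepsilon^4)$.

For every $p\in[0,1]$, we have $|\theta(\omega)-\theta(\omega')|\le(\|\omega-\omega'\|/h)^p$. With $p=s$, (12) gives the first part of B2. With $p=2a$, we get $\mathrm{TV}(P_\omega,P_{\omega'})\le\|\omega-\omega'\|^{2a}$. This gives the second part of B2 and the claim about total variation.

(b) Apply Proposition 3 with $\kappa=1$, $\theta\equiv1$ and $\varepsilon=(32n)^{-1/4}$.

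(c) The argument of (b), with $k$ in place of $n$, gives an instance with expected residual at least $ck^{-1/4}$.

Next take the models (11) with $h=(k/2n)^{1/q}$. By Markov's inequality, with probability at least $1/2$ the ball of radius $h$ contains at most $k$ covariates. On this event, all of them are among the $k$ nearest. Condition on which observations lie in the ball and on the covariates outside it. Because $\int\chi=0$, the $k$ scenarios are then independent fair signs in both models. So one model has $\mathbb ER(\bar x)\ge\lambda/4\ge c(k/n)^{s/q}$.

Finally, $\max\{k^{-1/4},(k/n)^{s/q}\}\ge n^{-s/(4s+q)}$ for every $k$. ∎

## 5 Conclusions

Under bounded subgradients, a regular covariate density and Hellinger smoothness with $q>2s$, a nearly stationary point of the nonconvex program (1) can be found at the minimax rate of scalar regression, in any decision dimension. The method achieves this with weights that depend on the scenario and are learned from the subgradients of the problem. For $s\le1$, one-pass methods cannot reach this rate with plain kNN sampling, or with smoothness in total variation alone.

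The results have limits. They concern MLR, and they give no rate for NSD-MM itself. The lower bounds of Theorem 6 do not cover methods that revisit scenarios, and we have not shown that Theorem 3 is sharp when $s/2<a<s$ and $q>2a$. The choice of $B$ and $k$ uses the smoothness exponents. Finally, MLR solves $O(B^3)$ second-stage programs, which is $O(\varepsilon^{-6})$ for residual $\varepsilon$ when $q\ne2a$. We do not know whether the optimal sample size can be combined with $O(\varepsilon^{-4})$ solves for all $q>2s$.
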